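# Worst-case limits of preconditioning in PMHSS-type iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how far the auxiliary matrix of PMHSS-type iterations can improve worst-case convergence for $(W+\mathrm iT)x=b$, where $W,T$ are real symmetric positive semidefinite matrices of order $n$. A method may read $W$ and $T$ in full before $b$ is given, and keep any $o(n^2)$ bits. It may then solve, adaptively and with randomization, real systems with matrices $\alpha W+\beta T+P$. Here $\alpha,\beta\ge0$, and $P$ is any positive semidefinite matrix formed from its data, commuting or not. For a fixed number of operations and large $n$ we prove three lower bounds. First, $N$ solves and any prescribed number of matrix-vector products leave a relative error of at least $(\sqrt2-1)^{N+1}$. Hence a known method with no auxiliary matrix is optimal in the energy norm to within five solves. Second, if no solve contains both $W$ and $T$, and their spectra lie in $[1,\kappa]$, the factor per operation is at best $1-O(\kappa^{-1/2})$, the order attained by plain MHSS. Third, for real positive definite systems, no preconditioner of $o(n^2)$ bits improves the worst-case conjugate gradient factor. The results assume exact arithmetic, and the hard matrices are dense.

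**Keywords** Complex symmetric linear system · PMHSS iteration · Preconditioning · Lower bound · Wishart matrix

**Mathematics Subject Classification** 65F10 · 65F08 · 68Q17

## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, with $W+T$ positive definite. We study iterative methods for

$$Ax=b,\qquad A=W+\mathrm iT,\qquad x,b\in\mathbb C^n. \tag{1.1}$$

Such systems come from damped vibrations, implicit time stepping and eddy current models; see [1, 2, 22].

Many methods replace (1.1) by a sequence of real positive definite systems. Axelsson and Kucherov [1] did so by block elimination. Bai, Benzi and Chen introduced the MHSS iteration [2], which solves with $\alpha I+W$ and $\alpha I+T$, and the PMHSS iteration [3], in which an auxiliary matrix $P$ replaces $I$. Versions with two parameters were given by Dehghan et al. [12] and, under the name APMHSS, by Zheng and Ma [22]. The preconditioned GSOR method of Hezari et al. [15] has a convergence factor of at most $(\sqrt2-1)^2$ per two real solves.

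Zheng and Ma assume that $P$ commutes with $W$ and $T$. They propose to gain speed by choosing $P$ and the parameters well, and they leave the optimal parameters open. This leads to a broader question. How much can be gained by the best auxiliary matrices, if they need not commute with anything and may be computed from the entries of $A$?

The known lower bounds do not answer this question, because they treat the matrix as a black box. Nemirovsky [18] considered deterministic methods that use matrix-vector products. Randomized methods were treated in [7, 9] and recently in [8, 13, 19]. Woodworth and Srebro [21] also allowed proximal steps, which for quadratics are solves with scalar shifts. A preconditioner, however, is built by looking inside the matrix, and a solve with $W+P$ generally leaves the rational Krylov spaces of $W$. To our knowledge, no earlier bound of this kind allows either feature.

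We allow both, provided that the preprocessing is independent of $b$ and keeps at most $\delta n^2$ bits. For fixed operation counts, sufficiently small $\delta>0$ and large $n$, we prove the following bounds for the worst-case relative error.

* $N$ real solves with matrices $\alpha W+\beta T+P$, where $\alpha,\beta\ge0$ and $P\succeq0$, together with any prescribed number of products, leave an error of at least $(\sqrt2-1)^{N+1}$. The factor $\sqrt2-1$ is attained (Theorem 3.1 and Corollary 3.1).
* If the spectra of $W,T$ lie in $[1,\kappa]$, with $\kappa\ge10^4$, then $N$ products or solves with $W+P$ or $T+P$ leave an error of at least $\frac13(1-81/\sqrt\kappa)^{N/2+1}$ (Theorem 3.2).
* For real positive definite systems, $K$ products leave an error of at least $(1-\varepsilon)\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{K+1}$. We also bound the gain from exact solves on subspaces (Theorem 3.3).

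The order $n^2$ of the storage bound is sharp. The hard matrices are dense, so the results do not restrict preconditioners designed for a particular sparse problem.

Two observations drive the proofs. An exact solve with an arbitrary $P$ changes the conditional law of a Wishart matrix only by a determinant factor, whose effect is small in the spectral norm. Moreover, one real solve can shrink the area spanned by the unresolved real and imaginary parts of $x$ only by a fixed factor.

Several tools come from elsewhere. Wishart matrices were used against product queries in [7]. Our coupling uses Föllmer's drift [14], and related bounds appear in [16]. Identity (3.9) is a form of free subordination [5]. Blaschke products are standard in rational Krylov theory [4]. Removing preprocessing by running many instances is an idea from cryptography [10, 20].

Section 2 defines the class of methods, and Section 3 proves the lower bounds. Section 4 gives examples, and Section 5 contains concluding remarks.

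Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|y\|_H^2=y^*Hy$. The symbol $y^T$ denotes the transpose without conjugation, and $\preceq$ is the semidefinite order.

## 2 The general PMHSS-type method

We first recall the iteration of [22], without its commutation hypothesis.

**Method 2.1** (The APMHSS iteration method) Given $P\succ0$, $\alpha,\beta>0$ and $x^{(0)}=0$, compute

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-\mathrm iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

For $0<\Delta=\varphi_2-\varphi_1<\pi$, let $\mathcal S(\varphi_1,\varphi_2)$ consist of the complex symmetric matrices $A=W+\mathrm iT$ such that $y^*Ay$ is nonzero, with argument in $[\varphi_1,\varphi_2]$, for all $y\neq0$. The class in (1.1) is $\mathcal S(0,\pi/2)$. Put

$$\varphi=\tfrac12(\varphi_1+\varphi_2),\qquad e^{-\mathrm i\varphi}A=H+\mathrm iS,\qquad \rho=\tan(\Delta/4),$$

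with $H,S$ real. Then $H\succ0$ and $\pm S\preceq\tan(\Delta/2)H$.

We count two operations on real vectors.

* A *product* takes $u$ and returns $Wu$ and $Tu$.
* A *solve* takes $(\alpha,\beta)\ne(0,0)$, a real matrix $P\succeq0$, a real matrix $Z$ of full column rank and a vector $f$. It returns
$$u=Z\big(Z^T(\alpha W+\beta T+P)Z\big)^{-1}Z^Tf,$$
together with $Wu$ and $Tu$.

In a solve we require $\alpha\cos\varphi_j+\beta\sin\varphi_j\ge0$ for $j=1,2$. For (1.1) this means $\alpha,\beta\ge0$. The inverse exists for all the hard matrices constructed below. The choice $Z=I$ gives an ordinary solve, and other choices give coarse-space or subdomain solves. A solve is *separate* if $\alpha\beta=0$.

**Method 2.2** (The general method with storage parameter $\delta$)

1. *Setup.* Read all entries of $W$ and $T$, perform any computation, and keep a string of at most $\delta n^2$ bits. Then perform at most $\delta n$ operations, each determined by the string and the earlier answers, and keep their answers exactly.
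2. *Solution.* Receive $b$. Perform operations whose arguments are arbitrary measurable functions of $b$, the kept data, the earlier answers and fresh random numbers.
3. *Output.* Return a vector $\hat x$ computed from the same data.

Only the operations in Step 2 are counted. A restriction on the type of solves applies to both steps.

Method 2.1 is of this form if $P$ is a stored positive semidefinite matrix plus a nonnegative combination of $W$ and $T$. Each iteration takes four solves, and they are separate if $P$ itself is stored. Method 2.2 also covers variable parameters, Krylov acceleration and auxiliary matrices updated during the iteration.

The next upper bound is essentially known [1, 15]. We include a proof to fix the constants.

**Proposition 2.1** *On $\mathcal S(\varphi_1,\varphi_2)$, there is a deterministic method with no setup and at most $N$ solves, all with $H$, such that*
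$$\|x-\hat x\|_H\le2\sec(\Delta/2)\,\rho^{N-2}\|x\|_H.$$

*Proof* For $N\le2$ take $\hat x=0$. Otherwise write $e^{-\mathrm i\varphi}b=p+\mathrm iq$, $x=y+\mathrm iz$ and $C=H^{-1}S$. Then
$$(I+C^2)y=H^{-1}(p+SH^{-1}q),\qquad z=H^{-1}(q-Sy).$$
The matrix $I+C^2$ is $H$-selfadjoint, with spectrum in $[1,\sec^2(\Delta/2)]$. Thus $j$ Chebyshev steps give $\|y-\hat y\|_H\le2\rho^{2j}\|y\|_H$. Including the right-hand side, they use $2j$ solves. One more solve gives $\hat z$ with $z-\hat z=-C(y-\hat y)$. Take $j=\lfloor(N-1)/2\rfloor$. □

## 3 Analysis for the general method

### 3.1 Two random models

Let $q\in\{1,2\}$ and $d=\lfloor n/q\rfloor$. Let $X_1,\dots,X_q$ be independent $n\times d$ matrices with independent $N(0,1/n)$ entries, and put

$$V_\ell=X_\ell X_\ell^T,\qquad M=\omega I+\sum_\ell c_\ell V_\ell,\qquad x=M^{-1}b,$$

where $b$ is real. We use two models.

* *Model I:* $q=1$, $c_1=1$, $\omega\neq0$ and $0\le\arg\omega<\pi$.
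* *Model II:* $q=2$, $c_1=1-\mathrm i$, $c_2=1+\mathrm i$ and $\omega>0$.

Taking the Hermitian part of $e^{-\mathrm i(\arg\omega)/2}M$ shows that
$$\|M^{-1}\|\le\Lambda_1:=\big(|\omega|\cos(\tfrac12\arg\omega)\big)^{-1}$$
for all positive semidefinite $V_\ell$, of any order. Define

$$\sigma=\sqrt{\frac{\omega}{\omega+4}},\quad \psi=\arg\sigma\in[0,\tfrac\pi2),\quad \zeta=\frac{1-\sigma}{1+\sigma},\quad \chi=\frac{|\zeta|}{|1-\zeta|\sqrt{1-|\zeta|^2}}.$$

Then $|\zeta|<1$ and

$$\omega=\frac{(1-\zeta)^2}{\zeta},\qquad \frac{1-|\zeta|^2}{|1-\zeta^2|}=\cos\psi. \tag{3.1}$$

Fix $\Lambda>0$. A *query* is a triple $(\ell,R,v)$, with $R,v$ real and $0\preceq R\preceq\Lambda I$. Its answer is $u=(I+RV_\ell)^{-1}v$, together with $V_1u,\dots,V_qu$. The case $R=0$ is a product. If $Q\succeq\Lambda^{-1}I$, then $Z(Z^T(V_\ell+Q)Z)^{-1}Z^Tf$ is the answer to the query with

$$R=Z(Z^TQZ)^{-1}Z^T\preceq Q^{-1},\qquad v=Rf. \tag{3.2}$$

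Until Lemma 3.7 there is no setup string. Queries depend only on earlier answers and on random data independent of the $X_\ell$. The *history* consists of all these data and of some auxiliary vectors revealed in the next proof.

### 3.2 What the queries reveal

**Lemma 3.1** *After $k<d$ queries, let $r\le k$ be the dimension of the span of the answers $u$. Put $m=n-r$, and let the columns of $J\in\mathbb R^{n\times m}$ be an orthonormal basis of the orthogonal complement of this span. Then*
$$V_\ell=V_\ell^0+JX_\ell'X_\ell'^TJ^T,\qquad X'_\ell\in\mathbb R^{m\times(d-r)},$$
*where $V_\ell^0\succeq0$ has rank at most $r$ and is determined by the history. Given the history, the $X'_\ell$ are independent, with densities proportional to*
$$\exp\big(-\tfrac n2\|X'_\ell\|_F^2\big)\prod_j\det(I+R_jV_\ell). \tag{3.3}$$
*The product runs over the queries with index $\ell$ that increased $r$.*

*Proof* The case $k=0$ is clear. Consider a further query $(\ell,R,v)$, and write $X=X'_\ell$ and
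$$R_0=(I+RV^0_\ell)^{-1}R,\quad v_0=(I+RV^0_\ell)^{-1}v,\quad R'=J^TR_0J,\quad v'=J^Tv_0.$$
We have $0\preceq R'\preceq\Lambda I$ and $\operatorname{rank}R'\le\operatorname{rank}R$. Since $u=v_0-R_0JXX^TJ^Tu$,

$$u':=J^Tu=(I+R'XX^T)^{-1}v'. \tag{3.4}$$

Also,

$$\det(I+RV_\ell)=\det(I+RV_\ell^0)\det(I+X^TR'X). \tag{3.5}$$

If $v'=0$, the history determines the answer and nothing changes. Otherwise reveal $p=X^Tu'$ and $y=Xp$. These determine $u$, $V_\ell u$ and $u'=v'-R'y\neq0$. Almost surely $p\ne0$.

The map $\Psi(X)=(p,y)$ takes values in the smooth hypersurface given by $\|p\|^2=(v'-R'y)^Ty$ and $p\neq0$. Its fibers are the affine spaces $\{X:X^Tu'=p,\ Xp=y\}$. Differentiation gives
$$\mathcal L\begin{pmatrix}dp\\dy\end{pmatrix}=\begin{pmatrix}dX^Tu'\\dX\,p\end{pmatrix},\qquad \mathcal L=\begin{pmatrix}I&X^TR'\\-X&I\end{pmatrix}.$$
The linear map of $dX$ on the right is the same at all points of a fiber. Its range is the hyperplane with normal $\mathbf n=(p,-u')$. On this hyperplane, $\mathcal L^{-1}$ multiplies volume by
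$$\frac{\|\mathcal L^T\mathbf n\|}{\|\mathbf n\|\det\mathcal L}.$$
Here $\mathcal L^T\mathbf n=(2p,R'y-u')$ is constant on the fiber, and $\det\mathcal L=\det(I+X^TR'X)$. By the coarea formula, the conditional density on the fiber is proportional to the old density times $\det(I+X^TR'X)$. By (3.5), this is the new factor in (3.3).

Let $J_1,J_2$ be orthonormal bases of $u'^\perp$ and $p^\perp$. The fiber is parametrized by
$$X=\frac{yp^T}{\|p\|^2}+J_1X''J_2^T.$$
On it, $\|X\|_F^2-\|X''\|_F^2$ is constant, and $XX^T=yy^T/\|p\|^2+J_1X''X''^TJ_1^T$. This is the asserted form, with $JJ_1$ in place of $J$.

If $q=2$, repeat the argument for the other matrix, with $R'=0$ and the now known vector $u'$. This adds no determinant factor and preserves independence. □

**Lemma 3.2** *Given the history, the $X'_\ell$ can be coupled with independent matrices $G_\ell$, having independent $N(0,1/n)$ entries, so that almost surely*
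$$\|X'_\ell-G_\ell\|\le k\sqrt\Lambda/n.$$

*Proof* By (3.5), the product in (3.3) is a constant multiple of
$$\pi(X)=\prod_j\det(I+X^TR'_jX),\qquad 0\preceq R_j'\preceq\Lambda I.$$
With $Y=R_j'^{1/2}X$, the logarithm of the $j$th factor has gradient $2R_j'^{1/2}Y(I+Y^TY)^{-1}$, whose spectral norm is at most $\sqrt\Lambda$. Hence $\|\nabla\log\pi\|\le k\sqrt\Lambda$ everywhere.

Let $B_s$ be a matrix Brownian motion whose entries have variance $s/n$, and put $\pi_s(X)=\mathbb E\,\pi(X+B_1-B_s)$. Reweight its law by $\pi(B_1)/\pi_0(0)$. Then $B_1$ has density (3.3). By Girsanov's theorem,
$$G_\ell=B_1-\frac1n\int_0^1\nabla\log\pi_s(B_s)\,ds$$
has independent $N(0,1/n)$ entries under the new law. The integrand is a weighted average of values of $\nabla\log\pi$, so its norm is at most $k\sqrt\Lambda$. Carry out this construction independently for each $\ell$. □

We use the following notation for random quantities. The relation $\xi\approx\xi'$ means that for every $\varepsilon>0$ there are $\theta,c,n_0>0$ such that
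$$\mathbb P\big(\|\xi-\xi'\|>\varepsilon\mid\text{history}\big)\le e^{-cn}\qquad\text{whenever } n\ge n_0,\ k\le\theta n.$$
The relation $\xi\lesssim\xi'$ is defined in the same way by the event $\xi>\xi'+\varepsilon$. The constants may depend on $\omega$, $\Lambda$ and fixed bounds on the data, but not otherwise on the history or the query. "Nonrandom" means determined by the history and the query.

Put
$$G=[G_1,\dots,G_q],\qquad \widehat V_\ell=G_\ell G_\ell^T,\qquad \widehat V=GG^T,\qquad \widehat M=\omega I+\sum_\ell c_\ell\widehat V_\ell.$$
We need three standard facts.

First, an $n\times d$ matrix with independent $N(0,1/n)$ entries has norm at most $1+\sqrt{d/n}+\varepsilon$, except with probability $e^{-n\varepsilon^2/2}$ [11]. In particular, $\|G\|\le3$ except with probability $e^{-n/2}$.

Second, call a function $f$ *tame* if, for a constant $C$,
$$\|f(G)\|\le C(1+\|G\|)^C,\qquad \|f(G)-f(\tilde G)\|\le C(1+\|G\|+\|\tilde G\|)^C\|G-\tilde G\|.$$
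Sums, products and normalized traces of tame functions are tame. The inverses used below have polynomially bounded norms, and so are tame by the resolvent identity. For example, $\|(I+R\widehat V_\ell)^{-1}\|\le1+\Lambda\|\widehat V_\ell\|$. Lemma 3.2 gives $f(X')\approx f(G)$ for tame $f$. If $f$ is also scalar, then

$$\operatorname{Var}f(G)=O(1/n),\qquad f(G)\approx\mathbb Ef(G). \tag{3.6}$$

These follow from the Gaussian Poincaré and concentration inequalities [6]. For the second, extend $f$ from $\{\|G\|\le3\}$ to a bounded Lipschitz function.

Third, for a square Gaussian matrix the expected eigenvalue distribution of $GG^T$ tends to the Marchenko–Pastur law $\mu$ [17]. It satisfies $\int(\lambda+\omega)^{-1}d\mu=\zeta/(1-\zeta)$, with $\omega$ and $\zeta$ related by (3.1). Define
$$h_z(\lambda)=\frac{1-z}{(1-z)^2+z\lambda},\qquad z\in\mathcal Z=\{\zeta,\bar\zeta\}\cup\Big[0,\frac\Lambda{1+\Lambda}\Big].$$
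Then $h_0=1$ and $(\lambda+\omega)^{-1}=\frac{\zeta}{1-\zeta}h_\zeta(\lambda)$. Partial fractions give $\int h_zh_{z'}\,d\mu=1/(1-zz')$.

Our $G$ is obtained from a square Gaussian matrix by deleting at most $3k+1$ rows and columns. Interlacing, orthogonal invariance and (3.6) therefore give

$$y^Th_z(\widehat V)h_{z'}(\widehat V)y'\approx\frac{y^Ty'}{1-zz'},\qquad \frac1n\operatorname{tr}\big(h_z(\widehat V)h_{z'}(\widehat V)\big)\approx\frac1{1-zz'}. \tag{3.7}$$

This holds for bounded nonrandom $y,y'\in\mathbb C^m$, uniformly for $z,z'$ in the compact set $\mathcal Z$.

**Lemma 3.3** *Let $C=C^T$ and $c\in\mathbb C$ be nonrandom, and suppose that $\mathcal G=(C+c\widehat V_\ell)^{-1}$ is bounded uniformly in $G_\ell$. Let $R,y,v$ be nonrandom, with $0\preceq R\preceq\Lambda I$ and $c,y,v$ bounded. Put*
$$\xi=\mathcal Gy,\qquad u=(I+R\widehat V_\ell)^{-1}v,\qquad \Gamma=(I+G_\ell^TRG_\ell)^{-1}.$$
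*Then*
$$\Big(1+\frac cn\operatorname{tr}\mathcal G\Big)\,\xi^T\widehat V_\ell u\approx\frac{\operatorname{tr}\Gamma}n\,\xi^Tu.$$

*Proof* Write $G$ for $G_\ell$, and let $p=G^Tu=\Gamma G^Tv$. The derivatives with respect to $G_{ij}$ are
$$\partial_{ij}\xi=-c\,\mathcal G\big(e_i(G^T\xi)_j+Ge_j\xi_i\big),\qquad \partial_{ij}p=\Gamma\big(e_ju_i-G^TRe_ip_j\big).$$
Gaussian integration by parts in $\xi^TGp=\sum G_{ij}\xi_ip_j$ gives
$$\mathbb E\,\xi^TGp=\frac1n\mathbb E\big[-c(\operatorname{tr}\mathcal G)\xi^TGp+(\operatorname{tr}\Gamma)\xi^Tu-c\,\xi^T\mathcal GGp-p^T\Gamma G^TR\xi\big].$$
The last two terms contribute $O(1/n)$. The difference of the two sides in the lemma is thus tame with mean $O(1/n)$, and (3.6) applies. □

We call $x'=J^Tx$ the *unresolved part* of the solution. A right-hand side is *fresh* if it is uniform on the real unit sphere and independent of the matrices and the history.

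**Lemma 3.4** *(a) Suppose that $b$ belongs to the history. Then either the history forces $x'=0$, or, after multiplication by a positive nonrandom number,*
$$x'\approx\widehat M^{-1}y,\qquad \|x'\|\gtrsim c_0,$$
*where $y$ is bounded and nonrandom and $c_0>0$ is a constant.*

*(b) If $b$ is fresh, then $x'\approx\widehat M^{-1}J^Tb$ and $\|J^Tb\|\approx1$.*

*Proof* Write $M=M_0+JYJ^T$, where $M_0=\omega I+\sum c_\ell V_\ell^0$ and $Y=\sum c_\ell X_\ell'X_\ell'^T$.

(a) With $F=J^TM_0^{-1}J$ and $b'=J^TM_0^{-1}b$, we have
$$x'=(I+FY)^{-1}b',\qquad (I+FY)^{-1}=I-J^TM^{-1}JY.$$
If $b'\ne0$, scale so that $\|b'\|=1$. Then $x'$ is a tame function of $X'$, and $\|x'\|\ge(1+\Lambda_1\|Y\|)^{-1}$.

Replace $X'$ by $G$, which changes $Y$ to $\widehat Y$ and $x'$ to a vector $x^0\approx x'$. Then
$$\widehat Mx^0=\omega(b'-\xi),\qquad \xi=(F-\omega^{-1}I)\widehat Yx^0.$$
The tame vector $\xi$ lies in a nonrandom subspace of dimension at most $qk$. Applying (3.6) to its coordinates gives $\mathbb E\|\xi-\mathbb E\xi\|^2=O(k/n)$. Applying (3.6) to $\|\xi-\mathbb E\xi\|$ then gives $\xi\approx\mathbb E\xi$. Take $y=\omega(b'-\mathbb E\xi)$.

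(b) The matrices $M^{-1}-(\omega I+JYJ^T)^{-1}$ and $I-JJ^T$ are bounded, have rank at most $qk$ and are independent of $b$. By concentration on the sphere, each maps $b$ to a vector $\approx0$. Hence $\|J^Tb\|\approx1$ and
$$x'\approx(\omega I+Y)^{-1}J^Tb\approx\widehat M^{-1}J^Tb. \qquad\square$$

### 3.3 The progress made by one query

A query with $v'\ne0$ replaces $x'$ by its projection $x''$ orthogonal to the vector $u'$ of (3.4). A query with $v'=0$ makes no progress. In the next two lemmas we assume $v'\neq0$ and exclude the case $x'=0$ of Lemma 3.4(a).

In Model I we measure progress by
$$\nu(x')=\begin{cases}\|x'\|,&\omega>0,\\ \big(\|x'\|^4-|x'^Tx'|^2\big)^{1/4},&\omega\notin\mathbb R.\end{cases}$$
In the second case, $\nu(x')^2$ is twice the area of the parallelogram spanned by $\operatorname{Re}x'$ and $\operatorname{Im}x'$. In both cases $\nu(x')\le\|x'\|$. For $0\le t<1$, put $s=(1-t)/(1+t)$ and

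$$D(t)=\frac{|t-\zeta|}{|1-t\zeta|}=\frac{|\sigma-s|}{|\sigma+s|}\ge\tan\frac\psi2. \tag{3.8}$$

The inequality follows from $|\sigma|^2+s^2\ge2s|\sigma|$.

**Lemma 3.5** *In Model I, every query has a nonrandom parameter $t\in[0,1)$, with $t\le(\operatorname{rank}R)/m$, such that*
$$\nu(x'')/\nu(x')\gtrsim D(t).$$

*Proof* Normalize $\|v'\|=1$. Then $u'\approx u^0:=(I+R'\widehat V)^{-1}v'$, and $\|u^0\|\gtrsim(1+9\Lambda)^{-1}$. With $\Gamma=(I+G^TR'G)^{-1}$, set
$$w=\mathbb Eu^0,\qquad t=\tfrac1m\mathbb E\operatorname{tr}(I-\Gamma).$$
Then $0\le t\le(\operatorname{rank}R)/m$, and Jensen's inequality gives $t\le\Lambda/(1+\Lambda)$.

Let $z\in\mathcal Z$ and $\xi=h_z(\widehat V)y$, with $y$ bounded and nonrandom. Apply Lemma 3.3 with $C=(1-z)I$ and $c=z/(1-z)$. By (3.6) and (3.7),
$$\xi^T\widehat Vu^0\approx(1-z)(1-t)\,\xi^Tu^0.$$
Now pair the equation $((1-z)^2I+z\widehat V)\xi=(1-z)y$ with $u^0$, and use $y^Tu^0\approx y^Tw$. This yields

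$$u'^Th_z(\widehat V)y\approx\frac{w^Ty}{1-tz}. \tag{3.9}$$

Expanding $\|u'-h_t(\widehat V)w\|^2\ge0$ by (3.7) and (3.9), we obtain

$$\frac{\|w\|^2}{1-t^2}\lesssim\|u'\|^2. \tag{3.10}$$

By Lemma 3.4(a), we may assume that $x'\approx h_\zeta(\widehat V)y$ for some such $y$, and that $\|x'\|\gtrsim c_0$. Let $j\in\{1,2\}$ be the number of elements of the set $\{\zeta,\bar\zeta\}$. With the product and sum taken over this set, define
$$B(z)=\prod_{z'}\frac{z-z'}{1-z'z},\qquad \phi(z)=\frac{1-B(t)B(z)}{1-tz}=\sum_{z'}\frac{a_{z'}}{1-z'z}.$$
The partial fraction expansion holds because $B(z)B(1/z)=1$. Its coefficients are bounded uniformly in $t$.

The vector $g=\sum_{z'} a_{z'}h_{z'}(\widehat V)w$ is real. Since $\phi(z')=1/(1-tz')$, relations (3.7), (3.9) and (3.10) give

$$g^Tx'\approx\frac{w^Ty}{1-t\zeta}\approx u'^Tx',\qquad \|g\|^2\approx\phi(t)\|w\|^2\lesssim\big(1-B(t)^2\big)\|u'\|^2. \tag{3.11}$$

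Let $\Pi$ be the orthogonal projector onto the span of $\operatorname{Re}x'$ and $\operatorname{Im}x'$. If $j=1$, then $x'$ is real. If $j=2$, then (3.1) and (3.7) give $|x'^Tx'|\lesssim\cos\psi\,\|x'\|^2$. The eigenvalues $\frac12(\|x'\|^2\pm|x'^Tx'|)$ of the Gram matrix of these two vectors are therefore bounded away from zero.

In either case (3.11) implies $\Pi u'\approx\Pi g$, and hence
$$1-\|\Pi u'\|^2/\|u'\|^2\gtrsim B(t)^2=D(t)^{2j}.$$
Projection orthogonal to $u'$ multiplies squared $j$-dimensional volume in the range of $\Pi$ by exactly the left-hand side. That side therefore equals $(\nu(x'')/\nu(x'))^{2j}$. □

**Lemma 3.6** *In Model II, for bounded nonrandom $y$,*
$$\tfrac14\chi^2\|y\|^2\lesssim\|\widehat M^{-1}y\|^2\lesssim2\chi^2\|y\|^2. \tag{3.12}$$
*Moreover, every query satisfies*
$$\frac{\|x''\|^2}{\|x'\|^2}\gtrsim1-\frac{64\sigma}{(1-\sigma)^2}.$$

*Proof* Put $\widehat H=\widehat V+\omega I$. Then $\widehat M=\widehat H^{1/2}(I+\mathrm iC)\widehat H^{1/2}$, with $C$ real symmetric and $\|C\|\le1$. Consequently,
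$$\tfrac12\widehat H^{-1}\preceq\operatorname{Re}(\widehat M^{-1})\preceq\widehat H^{-1},\qquad \omega\|\widehat M^{-1}y\|^2\le y^*\widehat H^{-1}y.$$
By orthogonal invariance,
$$\mathbb E\|\widehat M^{-1}y\|^2=\frac{\|y\|^2}m\mathbb E\|\widehat M^{-1}\|_F^2\ge\frac{\|y\|^2}{4m}\mathbb E\operatorname{tr}\widehat H^{-2}.$$
Now (3.12) follows from (3.6), (3.7) and the identity $\zeta/((1-\zeta)\omega)=(1+\zeta)\chi^2$.

The number $a=\frac1n\mathbb E\operatorname{tr}\widehat M^{-1}$ is real, because exchanging $G_1$ and $G_2$ conjugates $\widehat M$. It satisfies $0\le a\lesssim\zeta/(1-\zeta)$.

By the same symmetry, assume that the query has $\ell=1$. By (3.4), $u'/\|u'\|\approx e$ for a unit vector $e$ that depends only on $G_1$. Put
$$a'=\frac{c_2}{2(1+c_2a)},\qquad \tilde e=\big((\omega+a')I+c_1\widehat V_1\big)^{-1}e.$$
Then
$$\|\tilde e\|\le\frac1{\operatorname{Re}a'}\le2(a+1)\lesssim\frac{1+\sigma}\sigma.$$

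Take $x'\approx\xi=\widehat M^{-1}y$ as in Lemma 3.4(a). Condition on $G_1$, and apply Lemma 3.3 to $G_2$ with $R=0$ and $v=\tilde e$. Together with (3.6), this gives $c_2\xi^T\widehat V_2\tilde e\approx a'\xi^T\tilde e$. Hence
$$y^T\tilde e=\xi^T\widehat M\tilde e\approx\xi^Te,$$
and so $|e^Tx'|\lesssim(1+\sigma)\|y\|/\sigma$. Since $\chi^2=(1-\sigma^2)^2/(16\sigma^3)$, relation (3.12) gives
$$\frac{|e^Tx'|^2}{\|x'\|^2}\lesssim\frac{64\sigma}{(1-\sigma)^2},$$
which proves the claim. □

### 3.4 The lower bounds

The preceding estimates hold after any history of $\theta n$ queries, with exponentially small failure probability. This lets us remove the setup string.

**Lemma 3.7** *Consider solution phases with prescribed numbers and types of queries, at most $L\ge1$ in all. Suppose that $\varepsilon_0,\theta,c>0$ have the following property for large $n$. After any history of at most $\theta n$ queries, any such phase, run on a fresh $b$, achieves $\|x-\hat x\|\le\varepsilon_0$ with conditional probability at most $e^{-cn}$.*

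*Then for each $0<\varepsilon_1<\varepsilon_0$ there are $\delta,c'>0$ such that, for large $n$ and fresh $b$, Method 2.2 with such a phase achieves $\|x-\hat x\|\le\varepsilon_1$ with probability at most $e^{-c'n}$.*

*Proof* Put $\varepsilon_2=(\varepsilon_0-\varepsilon_1)/(2\Lambda_1)$. If all $\|X_\ell\|\le3$, a fixed number of damped Richardson steps for $e^{-\mathrm i(\arg\omega)/2}M$ produce a vector $\tilde x$ with $\|b-M\tilde x\|\le\varepsilon_2$. Append these steps and the residual evaluation to the solution phase. They cost a fixed number $L'$ of products.

Call a run *certified* if
$$\|b-M\tilde x\|\le\varepsilon_2\quad\text{and}\quad\|\hat x-\tilde x\|\le\varepsilon_1+\Lambda_1\varepsilon_2.$$
This event is determined by the history, and it implies $\|x-\hat x\|\le\varepsilon_0$. Conversely, a run with error at most $\varepsilon_1$ is certified if all $\|X_\ell\|\le3$.

Fix a string $\mathfrak s$ and use it whatever the matrices are. Let $p_{\mathfrak s}(X)$ be the probability of certification given the matrices. Take $\delta\le\theta/2$. Perform the setup queries once, and follow them by
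$$k_0=\Big\lfloor\frac{\theta n}{2(L+L')}\Big\rfloor$$
runs with independent right-hand sides and random numbers. Given the matrices, these runs are independent. Given the preceding history, each is certified with probability at most $e^{-cn}$. Therefore
$$\mathbb E\,p_{\mathfrak s}(X)^{k_0}\le e^{-cnk_0}.$$
Markov's inequality and a union bound over the strings give
$$\mathbb P\Big(\max_{\mathfrak s}p_{\mathfrak s}(X)>e^{-cn/2}\Big)\le2^{\delta n^2+1}e^{-cnk_0/2}.$$
For small $\delta$, the right-hand side is exponentially small in $n^2$. Outside this event, every string has $p_{\mathfrak s}(X)\le e^{-cn/2}$, including the one chosen in the setup. Adding the probability that some $\|X_\ell\|>3$ finishes the proof. □

We call an error bound *unavoidable* on a class, for given operation counts, if the following holds. There are $\delta,c,n_0>0$ and, for each $n\ge n_0$, a probability distribution on the matrices of order $n$ in the class. When $A$ has this distribution and $b$ is fresh, every instance of Method 2.2 with parameter $\delta$ and these counts satisfies the bound with probability at least $1-e^{-cn}$. The constants and the distribution may depend on the class, the counts and the bound, but not on the method.

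In each proof below, $A$ is a known scalar multiple of $M$, so we may work with $x=M^{-1}b$. We append products with $\operatorname{Re}\hat x$ and $\operatorname{Im}\hat x$ to the run. Afterwards $J^T\hat x=0$, and so

$$\|x-\hat x\|\ge\|x'\|. \tag{3.13}$$

**Theorem 3.1** *Let $0<\Delta<\pi$ and $N,K\ge0$. On $\mathcal S(\varphi_1,\varphi_2)$, for at most $N$ solves and $K$ products, the bound*
$$\min\left\{\frac{\|x-\hat x\|}{\|x\|},\frac{\|x-\hat x\|_H}{\|x\|_H}\right\}\ge\frac12\sqrt{\sin\frac\Delta2}\;\tan^N\frac\Delta4$$
*is unavoidable.*

*Proof* Use Model I with $0<\arg\omega<\Delta$. Write $\omega=\eta+\tau e^{\mathrm i\Delta}$ with $\eta,\tau>0$, and set
$$A=e^{\mathrm i\varphi_1}M=e^{\mathrm i\varphi_1}(V_1+\eta I)+e^{\mathrm i\varphi_2}\tau I.$$
This matrix belongs to the class. For a permitted pair $(\alpha,\beta)$,
$$\alpha W+\beta T=a_1(V_1+\eta I)+a_2\tau I,\qquad a_j=\alpha\cos\varphi_j+\beta\sin\varphi_j\ge0.$$
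If $a_1>0$, the solve is a query with $\Lambda=1/\eta$, by (3.2). If $a_1=0$, its solution is known in advance, and the solve amounts to a product.

Put $\varepsilon_*=\sqrt{\sin(\Delta/2)}\,\rho^N$. As $\omega\to0$ and $\arg\omega\to\Delta$, we have $|\zeta|\to1$ and $\psi\to\Delta/2$. Fix $\omega$ so that
$$\sqrt{\sin\psi}\,\tan^N(\psi/2)\,|\zeta|^{K+2}>0.9\,\varepsilon_*.$$

Start a run on a fresh $b$ after any history of at most $\theta n$ queries, with $\theta$ small. Lemma 3.4(b), (3.1) and (3.7) give $\nu(x')\approx\chi\sqrt{\sin\psi}$. By Lemma 3.5 and (3.8), each solve multiplies $\nu$ by a factor $\gtrsim\tan(\psi/2)$. Each product multiplies it by a factor $\gtrsim D(0)=|\zeta|$.

A union bound over at most $N+K+2$ queries, together with (3.13), verifies the hypothesis of Lemma 3.7 with $\varepsilon_0=0.9\chi\varepsilon_*$. Thus, with the setup allowed,
$$\|x-\hat x\|>0.8\chi\varepsilon_*$$
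except with exponentially small probability.

Finally, (3.7) for the empty history gives $\|x\|\approx\chi$ and
$$x^*V_1x=x^*b-\omega\|x\|^2\approx\frac{\bar\zeta}{1-\bar\zeta}-\omega\chi^2=|\omega\zeta|\chi^2\le(\eta+\tau)\chi^2.$$
Since $H=\cos(\Delta/2)(V_1+(\eta+\tau)I)$, passing to the relative $H$-norm loses at most a factor arbitrarily close to $\sqrt2$. The theorem follows from $0.8/\sqrt2>1/2$. □

**Corollary 3.1** *For the class (1.1), with at most $N$ solves and any fixed number of products, a relative $H$-norm error of at least $(\sqrt2-1)^{N+1}$ is unavoidable. An error of at most $(\sqrt2-1)^{N-4}$ is always attained by $N$ solves with $W+T$ and no setup.*

*Proof* Take $\Delta=\pi/2$ in Theorem 3.1 and Proposition 2.1. Use $2^{-5/4}>\sqrt2-1$ and $2\sqrt2<(\sqrt2-1)^{-2}$. □

**Theorem 3.2** *Let $\kappa\ge10^4$ and $N\ge0$. Consider the systems (1.1) in which $W$ and $T$ have their spectra in $[1,\kappa]$. For at most $N$ operations, each a product or a separate solve, the bound*
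$$\frac{\|x-\hat x\|}{\|x\|}\ge\frac13\Big(1-\frac{81}{\sqrt\kappa}\Big)^{N/2+1}$$
*is unavoidable.*

*Proof* Use Model II with $\omega=6/(\kappa-1)$, and set
$$W=I+\frac2\omega V_1,\qquad T=I+\frac2\omega V_2.$$
Then $(1-\mathrm i)A=2M/\omega$. Since $(1+1/\sqrt2)^2<3$, both spectra lie in $[1,\kappa]$ except with exponentially small probability. We condition on this event at the end, which at most doubles the failure probability.

By (3.2), each permitted operation is a query with $\Lambda=2/\omega$. Also $\sigma^2=6/(4\kappa+2)$, so for $\kappa\ge10^4$,
$$\frac{64\sigma}{(1-\sigma)^2}<\frac{81}{\sqrt\kappa}.$$
Lemma 3.4(b) and (3.12) give $\|x'\|\gtrsim\chi/2$ at the start of a run. Lemma 3.6, (3.13) and Lemma 3.7 now give
$$\|x-\hat x\|>0.49\,\chi\,(1-81/\sqrt\kappa)^{(N+2)/2}$$
except with exponentially small probability. By (3.12) for the empty history, $\|x\|\lesssim\sqrt2\chi$. The theorem follows from $0.49/\sqrt2>1/3$. □

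For real systems, write $\gamma(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 3.3** *Let $\kappa>1$, $0\le\vartheta<\gamma(\kappa)$ and $0<\varepsilon<1$. Consider real symmetric matrices $A=W$ with spectrum in $[1,\kappa]$. Allow at most $K$ products and $N$ solves with matrices $A+P$, where $P\succeq0$ and $\operatorname{rank}Z\le\vartheta n$. Then the bound*
$$\frac{\|x-\hat x\|}{\|x\|}\ge(1-\varepsilon)\,\gamma(\kappa)^{K+1}\,\gamma\!\left(\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\kappa\right)^{N}$$
*is unavoidable.*

*Proof* Use Model I with real $\omega>4/(\kappa-1)$, and take $A=M/\omega$ and $\Lambda=1/\omega$. The spectrum lies in $[1,\kappa]$ except with exponentially small probability, and we condition on this as before. We may take $\hat x$ real, so one appended product suffices for (3.13).

Choose $\omega$ close enough to $4/(\kappa-1)$ that $\vartheta<\zeta$. We have $\|x\|\approx\chi$ for the empty history, and $\|x'\|\approx\chi$ at the start of any run. By Lemma 3.5, a product has factor $\gtrsim\zeta$. A solve has $t\le\vartheta n/m$, and $D$ is decreasing on $[0,\zeta]$, so its factor is $\gtrsim D(\vartheta)$. Lemma 3.7 gives a relative error of at least
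$$(1-\varepsilon/2)\,\zeta^{K+1}D(\vartheta)^N$$
except with exponentially small probability. As $\omega\downarrow4/(\kappa-1)$, we have $\sigma\to\kappa^{-1/2}$. By (3.8), the stated bound holds for $\omega$ sufficiently close to this limit. □

For $N=0$ the theorem is sharp to within a factor $2/(1-\varepsilon)$. Indeed, unpreconditioned Chebyshev iteration attains the error $2\gamma(\kappa)^{K+1}$ with $K$ products.

## 4 Examples

The following examples are consequences of the theorems and involve no numerical experiments.

**Example 4.1** (Choosing $P$ in APMHSS) Let $P\succ0$ be computed in any way from $W$ and $T$, and stored in $o(n^2)$ bits. In a fixed floating-point format, this covers diagonal matrices, matrices or triangular factors with $o(n^2/\log n)$ nonzeros, and corrections of rank $o(n)$. Fix $j$ and $\kappa\ge10^4$, and let $n$ be large. By Theorem 3.2, $j$ iterations of Method 2.1 have a worst-case relative error of at least
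$$\tfrac13(1-81/\sqrt\kappa)^{2j+1}$$
on spectra in $[1,\kappa]$, even if the parameters are adapted during the iteration.

The choice $P=I$, $\alpha=\beta=\sqrt\kappa$ already has a convergence factor of at most $\sqrt{\kappa+1}/(\sqrt\kappa+1)$ [2]. So no such stored matrix improves the order $1-\Theta(\kappa^{-1/2})$. In contrast, $P=W$ and $\alpha=\beta=1$ give a factor of at most $\sqrt2/2$ for every $\kappa$ [3]. In this model, a factor independent of $\kappa$ requires a subsystem that contains both $W$ and $T$.

**Example 4.2** (Six digits) Suppose that a relative $H$-norm error of $10^{-6}$ must be guaranteed for (1.1). By Corollary 3.1, at least 15 real solves are needed for large $n$, with any $o(n^2)$ bits of preprocessing and any fixed number of products. The method of Proposition 2.1 uses 19. For comparison, the factor $\sqrt2/2$ reaches $10^{-6}$ after 40 PMHSS iterations, which is 160 solves when Method 2.1 is applied as written.

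**Example 4.3** (Quadratic storage) Except with exponentially small probability, each hard distribution above has $\|A\|$ and $\|A^{-1}\|$ bounded independently of $n$. A bounded ball of complex $n\times n$ matrices has an $\varepsilon$-net, in the spectral norm, with at most $(C/\varepsilon)^{2n^2}$ points. Storing the point nearest to $A^{-1}$ takes $O(n^2\log(C/\varepsilon))$ bits and gives a relative error $O(\varepsilon)$ with no further operation. The order $n^2$ in the three theorems therefore cannot be raised for these distributions.

## 5 Conclusions

We have proved lower bounds for randomized PMHSS-type methods that use arbitrary positive semidefinite auxiliary matrices and any subquadratic amount of data computed from the entries of the system. For fixed operation counts and large dimension, the optimal worst-case factor for (1.1) remains $\sqrt2-1$ per real solve. With separate solves, the optimal order remains that of MHSS. For real positive definite systems, the optimal factor per product remains that of conjugate gradients.

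The proofs use dense matrices, and the storage constant $\delta$ depends on the operation counts and on the class. The exact trade-off between storage of order $n^2$ and the convergence factor is not settled here. Neither is the case of indefinite auxiliary matrices.
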